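# Sparse Sketches of Dimension $O_\epsilon(\log k)$ for Clustering in $\ell_p$, $1\le p<2$

Claude

*Autonomous unpublished manuscript*

## Abstract

A random projection to $O(\epsilon^{-2}\log(k/\epsilon))$ dimensions preserves the cost of every Euclidean $k$-clustering. This fails for $k$-medians in $\ell_1$: an accurate embedding into $\ell_1$ needs polynomially many dimensions in $k$, and pairwise distances do not even determine the cost. We show that logarithmic dimension is nevertheless achievable if the embedded data are read by a nonlinear decoder. Fix $1\le p<2$ and $z\ge1$, and consider clustering with $z$-th powers of $\ell_p$ distances. We construct a sparse, data-oblivious linear sketch with $\mathrm{poly}(1/\epsilon)\log k$ dimensions, independent of the numbers of points and features. With constant probability, it determines the costs of all partitions into $k$ clusters within a factor of $1\pm\epsilon$. The dependence on $k$ is optimal among linear sketches. For $k$-medians with fixed $k$ and $\epsilon$, a near-optimal partition can be found from the sketch alone in polynomial time. The sketch consists of rescaled copies of the hash table that Liu, Shen and Tsang proposed for $k$-means. We also show that their bound of $O(k/\epsilon^2)$ dimensions, which fails for one table, holds for three tables read by a median.

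## 1 Introduction

Clustering high-dimensional data usually begins by compressing the features. A data-oblivious linear map is the most convenient way to do so: it treats each point separately, supports updates to single entries, and can be applied to features held by different parties. The basic question is how many dimensions such a map needs in order to preserve the cost of every partition of a data matrix $X\in\mathbb R^{n\times d}$ into $k$ clusters.

In Euclidean space the answer is essentially known. [2] obtain a $(2+\epsilon)$-approximation for $k$-means with $O(k/\epsilon^2)$ dimensions, and [3] improve the factor to $1+\epsilon$. [4] and [5] make the dependence on $k$ logarithmic. The bound of [5] is $O(\epsilon^{-2}\log(k/\epsilon))$ for every fixed power of the distance. To lower the cost of multiplication, [1] propose the sparse embedding $XQ\Phi$, in which $Q$ gives each feature a random sign and $\Phi$ hashes it to one bucket. This is one table of CountSketch [6].

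Much less is known in other norms, although $k$-medians in $\ell_1$ is a standard objective for binary and count data. There are two obstacles.

- Some $k$-point subsets of $\ell_1$ need $k^{1-O(1/\log(1/\epsilon))}$ dimensions to embed into $\ell_1$ with distortion $1+\epsilon$ [7, 8, 9].
- Preserving distances is not enough. The sets $\{1000,0100,0010,0001\}$ and $\{000,011,101,110\}$ both have all pairwise distances equal to 2, but their 1-median costs are 4 and 6.

Thus the stable sketches of [10], the bounded-range embeddings of [11, 12] and the recent $n^{o(1)}$-dimensional embeddings for $p>1$ [13] do not by themselves preserve clustering costs. The closest work is [14]. They estimate the *optimal value* of clustering with $p$-th powers of $\ell_p$ distances, for $1\le p\le2$, in an insertion-only stream with $\mathrm{poly}(k,\log(nd),1/\epsilon)$ bits in total. Their summary does not determine a partition, and they leave other powers open.

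This paper proves an analogue of the theorem of [5] for all $1\le p<2$ and all powers $z\ge1$. We use a property that the map of [1] has and a rotation lacks: a feature that dominates its bucket survives almost unchanged. We give $Q$ heavy-tailed entries, take $O_\epsilon(\log k)$ independent tables of constant width, and read them by an order statistic. To our knowledge, no oblivious sketch of dimension polylogarithmic in $k$, and independent of $n$ and $d$, was known to preserve all partition costs within $1\pm\epsilon$ for any $p<2$. For $p>2$, even estimating one distance needs dimension polynomial in $d$ [15].

Order statistics also repair the guarantee stated in [1]. One table needs $\Omega(k^2)$ buckets, by the collision argument of [16], but three tables need only $O(k/\epsilon^2)$. Table 1 summarizes the results.

**Table 1:** Compression methods for clustering, with accuracy $1\pm\epsilon$ and constant success probability. $nnz(X)$ is the number of non-zeros of $X$, and $\tilde O$ hides powers of $\log(1/\epsilon)$.

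| Method | Objective | Dimensions | Time | Preserves |
|---|---|---|---|---|
| [3], one table | $k$-means | $O(k^2/\epsilon^2)$ | $O(nnz(X))$ | all partitions |
| [5] | $\ell_2$, any $z$ | $\tilde O(\epsilon^{-2}\log k)$ | dense product | all partitions |
| [10] | $\ell_p$, $p\le2$ | $O(\epsilon^{-2}\log n)$ | dense product | distances |
| [14] | $\ell_p$, $z=p\le2$ | $\mathrm{poly}(k,\log(nd),1/\epsilon)$ bits in total | streaming | optimal value |
| Theorem 1 | $\ell_p$, $p<2$, any $z$ | $\mathrm{poly}(1/\epsilon)\log k$ | $\mathrm{poly}(1/\epsilon)\,nnz(X)\log k$ | all partitions |
| Theorem 1 | $k$-medians in $\ell_1$ | $\tilde O(\epsilon^{-5}\log k)$ | $\tilde O(\epsilon^{-4}nnz(X)\log k)$ | all partitions |
| Theorem 4 | $k$-means | $O(k/\epsilon^2)$ | $O(nnz(X))$ | all partitions |

Several ingredients come from earlier work. Heavy-tailed scaling followed by hashing is precision sampling [17, 18], which [14] apply to the cost of one cluster. Moving points to their optimal centers is used in [3, 5]. Describing a cluster by a small sample underlies the approximation schemes of [11, 19] and the Euclidean dimension reduction of [20]. Our main new tool is Lemma 2, which turns a guarantee for each fixed small tuple of points into a guarantee for all partitions, with no dependence on $n$.

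Section 2 presents the algorithm and the theorems. Section 3 proves the main theorem, and Section 4 concludes. The other proofs are in the Supplementary Material. The paper is theoretical and reports no experiments.

## 2 Sparse Embedded $\ell_p$ Clustering

### 2.1 $\epsilon$-Approximation $(k,z)$-Clustering

Let $x_1,\dots,x_n$ be the rows of $X$, and write $[n]=\{1,\dots,n\}$. Unless stated otherwise, $1\le p<2$ and $z\ge1$ are fixed, $\|\cdot\|$ is the $\ell_p$ norm, and implicit constants depend only on $p$ and $z$. We assume exact real arithmetic. A *$k$-partition* is a partition of $[n]$ into at most $k$ non-empty clusters.

**Definition 1** ($(k,z)$-Clustering in $\ell_p$). *The costs of a cluster $C$ and of a $k$-partition $\mathcal P$ are*
$$\mathrm{cost}(C)=\min_{c\in\mathbb R^d}\sum_{i\in C}\|x_i-c\|^z,\qquad \mathrm{cost}(\mathcal P)=\sum_{C\in\mathcal P}\mathrm{cost}(C).$$
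*The minimum cost of a $k$-partition is denoted by $\mathrm{OPT}$.*

The case $p=z=1$ is $k$-medians, and the case $p=z=2$ is $k$-means.

**Definition 2** ($\epsilon$-Approximation Sketch). *A matrix $\hat X\in\mathbb R^{n\times\tilde d}$, together with a decoder that computes numbers $\widehat{\mathrm{cost}}(\mathcal P)$ from $\hat X$ without access to $X$, is an $\epsilon$-approximation sketch for $X$ if every $k$-partition satisfies*
$$(1-\epsilon)\,\mathrm{cost}(\mathcal P)\le\widehat{\mathrm{cost}}(\mathcal P)\le(1+\epsilon)\,\mathrm{cost}(\mathcal P).$$

As in [1, 3], such a sketch suffices for optimization.

**Lemma 1.** *Given an $\epsilon$-approximation sketch, suppose that $\hat{\mathcal P}$ minimizes $\widehat{\mathrm{cost}}$ within a factor $\gamma$ over some family of $k$-partitions. Then it minimizes $\mathrm{cost}$ over that family within a factor $\gamma(1+\epsilon)/(1-\epsilon)$.*

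*Proof.* Every $\mathcal P$ in the family satisfies $(1-\epsilon)\mathrm{cost}(\hat{\mathcal P})\le\widehat{\mathrm{cost}}(\hat{\mathcal P})\le\gamma\,\widehat{\mathrm{cost}}(\mathcal P)\le\gamma(1+\epsilon)\mathrm{cost}(\mathcal P)$. $\square$

**Remark.** The embedded matrices of [1, 3] use a particular decoder: the same objective evaluated on $\hat X$, plus a constant $\tau\ge0$. For $k$-medians, that decoder needs $k^{1-O(1/\log(1/\epsilon))}$ dimensions. To see this, take the hard $k$-point set of [9, Theorem 1.1] and duplicate one point. Merging the duplicates costs zero, which forces $\tau=0$. Merging any other pair costs exactly its distance, so all distances must be preserved.

### 2.2 Sparse Embedding

We identify a tuple $S=(S_1,\dots,S_t)$ of points, or of their indices, with the $t\times d$ matrix that has these points as rows. We write $\mathbb E_{S\in C^t}$ for the average over all $|C|^t$ tuples from a cluster $C$. For weights $\lambda\in[0,1]^t$ and $v\in\mathbb R^t$, define the seminorm
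$$N_\lambda(v)=\min_{c\in\mathbb R}\Big(\sum_{u=1}^t\lambda_u|v_u-c|^p\Big)^{1/p}.$$

Let $\zeta=\max\{2,z\}$. Put $\kappa=(z+1)\zeta$ if $p=1<z$, and $\kappa=\zeta$ otherwise. The symbol $\operatorname{ext}$ means $\max$ if $z\ge p$ and $\min$ if $z<p$. Algorithm 1 uses a finite, data-independent set of weights $\Lambda$, which is constructed in Lemma 4. When $z=p$, it is the single vector $(1/t,\dots,1/t)$.

---
**Algorithm 1** Sparse Embedded $\ell_p$ Clustering

**Input:** $X\in\mathbb R^{n\times d}$ and parameters $k,\epsilon,\delta$.
**Output:** A sketch $\hat X$ and its decoder.

1. Set $t=\Theta(\epsilon^{-\kappa})$, $B=\Theta(\epsilon^{-p}\log^2(1/\epsilon))$ and $s=\Theta(t\epsilon^{-2}\log\frac{k}{\epsilon\delta})$.
2. For each $l\in[s]$, draw a uniform map $h_l:[d]\to[B]$. Let $\Phi_l\in\{0,1\}^{d\times B}$ have its ones at the positions $(j,h_l(j))$.
3. Let $Q_l$ be diagonal with entries $\pm E^{-1/p}$, where the sign is uniform and $E$ is exponential with mean 1. All random choices are independent.
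4. Put $R_l=Q_l\Phi_l$ and $\hat X=[XR_1,\dots,XR_s]$.
5. For a tuple $S$, let $Y_l(\lambda,S)$ be the largest value of $N_\lambda$ on a column of $SR_l$. Let $\hat G_\lambda(S)$ be the $\lceil s/e\rceil$-th smallest of $Y_1(\lambda,S),\dots,Y_s(\lambda,S)$.
6. Put $\hat F(S)=\operatorname{ext}_{\lambda\in\Lambda}\hat G_\lambda(S)^z$ and $\widehat{\mathrm{cost}}(\mathcal P)=\sum_{C\in\mathcal P}|C|\,\mathbb E_{S\in C^t}\hat F(S)$.
---

Steps 5 and 6 read only rows of $\hat X$. Our main theorem is the following.

**Theorem 1.** *Fix $1\le p<2$ and $z\ge1$. Let $k\ge1$ and $\epsilon,\delta\in(0,1/2)$. For every $X\in\mathbb R^{n\times d}$, Algorithm 1 produces an $\epsilon$-approximation sketch with probability at least $1-\delta$. Its dimension is*
$$\tilde d=sB=O\Big(\epsilon^{-(\kappa+2+p)}\log^2\frac1\epsilon\,\log\frac{k}{\epsilon\delta}\Big),$$
*and the multiplication in Step 4 takes $O(s\cdot nnz(X))$ operations.*

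No decoder can improve the dependence on $k$.

**Theorem 2.** *Let $\epsilon\le1/10$, and let $d$ be large enough in terms of $p$, $k$ and $\epsilon$. Let $R\in\mathbb R^{d\times\tilde d}$ be a random matrix such that, for every $X$, $XR$ is an $\epsilon$-approximation sketch with probability at least $2/3$. The decoder may know $R$. Then $\tilde d\ge\ln(k/3)/(64\epsilon^2)$.*

For $k$-medians, we can also avoid searching through all partitions.

**Theorem 3.** *Let $p=z=1$ and $\epsilon,\delta\in(0,1/2)$. There is an oblivious linear sketch of dimension $\tilde d=\mathrm{poly}(1/\epsilon)\log(k/\delta)$ and an algorithm that reads only this sketch, runs in time $n^{O(k/\epsilon^2)}\tilde d$, and returns a $k$-partition of cost at most $(1+\epsilon)\mathrm{OPT}$ with probability at least $1-\delta$.*

Finally, we return to $k$-means and to the original tables of [1], whose diagonal entries are $\pm1$. Their Theorem 1 states that one table with $O(k)$ buckets suffices for fixed $\epsilon$ and $\delta$. This cannot hold for all inputs. Take the points $e_1,\dots,e_k$ and $e_1+\theta e_{k+i}$ for $i\in[2k]$, with $\theta$ tiny. The natural partition forces $\tau=O(k\theta^2)$. With $o(k^2)$ buckets, two of $e_2,\dots,e_k$ receive the same bucket and sign with probability $1-o(1)$. Merge them, and split the cluster of $e_1$ in two. This partition costs at least 1 on $X$ but only $O(k\theta^2)$ on $\hat X$. Three tables remove the obstruction.

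**Theorem 4.** *Let $p=z=2$ and $\epsilon,\delta\in(0,1/2)$. Let $R_1,R_2,R_3$ be independent copies of the matrix $Q\Phi$ of [1], with $B\ge c_0k/(\epsilon^2\delta)$ buckets for a suitable absolute constant $c_0$. For every $X$, with probability at least $1-\delta$, the matrix $[XR_1,XR_2,XR_3]$ is an $\epsilon$-approximation sketch with the decoder*
$$\widehat{\mathrm{cost}}(\mathcal P)=\sum_{C\in\mathcal P}\frac1{2|C|}\sum_{i,j\in C}\operatorname*{median}_{l\in[3]}\|(x_i-x_j)R_l\|_2^2 .$$

## 3 Proofs

We assume that $\epsilon$ is below a small constant and prove Theorem 1 with error $O(\epsilon)$. Rescaling $\epsilon$ then gives the stated result.

Lemma 2 gives conditions under which errors on tuples are small on average in every partition. Lemmas 3 and 4 express the cost of a cluster through weighted tuples. Lemmas 5 and 6 show that the tables estimate these tuples in the way that Lemma 2 requires.

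Let $A$ be a set of $k$ symbols disjoint from $[n]$, and let $a:[n]\to A$. In the application, $a(i)$ is the optimal center that serves $x_i$. A tuple $T\in([n]\cup A)^t$ is a *rounding* of $S\in[n]^t$ if $T_u\in\{S_u,a(S_u)\}$ for every $u$.

**Lemma 2.** *Let $w_1,\dots,w_n\ge0$ have sum $W$, and let $K\ge1$. Consider a random function $\mathrm{err}:[n]^t\to\mathbb R$, random variables $\chi_i\ge0$, and a random set of "bad" tuples, with arbitrary dependence among them. Suppose that:*

*(i) Each $T\in([n]\cup A)^t$ is bad with probability at most $\beta$.*

*(ii) $\mathbb E\chi_i\le\beta' w_i$ for every $i$.*

*(iii) Whenever a rounding $T$ of $S$ is not bad, $\mathrm{err}(S)\le K\sum_{u:\,T_u\in A}(w_{S_u}+\chi_{S_u})$.*

*Then, except with probability $\beta k^t(3Kt^2/\epsilon)^{t+1}+\beta'Kt/\epsilon$, every $k$-partition $\mathcal P$ satisfies*
$$\sum_{C\in\mathcal P}|C|\,\mathbb E_{S\in C^t}\,\mathrm{err}(S)\le3\epsilon W. \tag{1}$$

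*Proof.* Except with probability $\beta k^t$, no tuple in $A^t$ is bad. Assume this from now on. If $W=0$, then all $\chi_i$ vanish almost surely, and (1) follows by rounding every position. Otherwise, normalize so that $W=1$, and put $\eta=\epsilon/(2Kt^2)$.

Consider any $k$-partition, a cluster $C$ in it, and $S\in C^t$. Define
$$\omega(S)=\max_u w_{S_u},\qquad \theta(S)=\omega(S)+\frac1{k|C|}.$$
Let $T(S)$ round exactly the positions with $w_{S_u}<\eta\,\theta(S)$. If $T(S)$ is not bad, apply (iii) to it. If it is bad, apply (iii) to the rounding of all positions. In both cases,
$$\mathrm{err}(S)\le Kt\eta\,\theta(S)+K\sum_u\chi_{S_u}+Kt\,\omega(S)\,\mathbf 1[T(S)\text{ is bad}].$$
Let ①, ② and ③ be the contributions of these three terms to the left side of (1).

**Bounding ①.** We have $|C|\,\mathbb E_{S\in C^t}\theta(S)\le t\sum_{i\in C}w_i+1/k$. Hence ① $\le Kt\eta(t+1)\le\epsilon$.

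**Bounding ②.** This term equals $Kt\sum_i\chi_i$ for every partition. By Markov's inequality, it exceeds $\epsilon$ with probability at most $\beta'Kt/\epsilon$.

**Bounding ③.** For a tuple $T$, let $m(T)$ be the number of its positions with entries in $[n]$, and let $w(T)$ be the product of $w_{T_u}$ over these positions. Suppose that $T=T(S)$ is bad. Then $m=m(T)\ge1$. Each factor of $w(T)$ is at least $\eta\,\omega(S)$ and also at least $\eta/(k|C|)$. We use the first bound for one factor and the second for the others, and obtain
$$|C|^{1-m}\,\omega(S)\le\eta^{-m}k^{m-1}w(T).$$

The tuple $S$ has weight $|C|^{1-t}$ in (1). A given $T$ arises from only one cluster, namely the one containing its unrounded entries, and from at most $|C|^{t-m}$ tuples of that cluster. Therefore ③ $\le Kt\,\Xi$, where
$$\Xi=\sum_{T\text{ bad},\ m(T)\ge1}\eta^{-m(T)}k^{m(T)-1}w(T).$$
The variable $\Xi$ does not depend on the partition. Since $\sum_iw_i=1$,
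$$\mathbb E\,\Xi\le\beta\sum_{m=1}^t\binom tm k^{t-m}\eta^{-m}k^{m-1}\le\beta k^{t-1}(1+1/\eta)^t.$$
So ③ $\le\epsilon$ for all partitions, except with probability $(Kt/\epsilon)\,\beta k^{t-1}(3Kt^2/\epsilon)^t$. Adding the three failure probabilities completes the proof. $\square$

The $k$-means cost of a cluster is an average over its pairs. The next lemma replaces pairs by tuples whose length does not depend on $d$. Define
$$f_S(c)=\frac1t\sum_{u=1}^t\|S_u-c\|^z,\qquad F(S)=\min_{c\in\mathbb R^d}f_S(c).$$

**Lemma 3.** *If $t\ge\epsilon^{-\kappa}$, then every cluster $C$ satisfies*
$$(1-O(\epsilon))\,\mathrm{cost}(C)\le|C|\,\mathbb E_{S\in C^t}F(S)\le\mathrm{cost}(C).$$

*Proof.* We may assume that $\mathrm{cost}(C)>0$. Let $x$ be a uniform point of $C$. Translate and scale so that the origin is an optimal center and $\mathbb E\|x\|^z=1$. Then $\mathbb EF(S)\le\mathbb Ef_S(0)=1$, which is the upper bound.

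By optimality and the sum rule for subdifferentials, we can choose subgradients $g(x)$ of $c\mapsto\|x-c\|^z$ at $0$ such that $\mathbb Eg(x)=0$. They satisfy $\|g(x)\|_{p'}\le z\|x\|^{z-1}$, where $p'$ is the conjugate exponent and $0^0=1$. Put $\bar g=\frac1t\sum_ug(S_u)$. Convexity gives
$$f_S(0)-f_S(c)\le|\langle\bar g,c\rangle|\quad\text{for all }c. \tag{2}$$
By the triangle inequality, a minimizer $c_S$ of $f_S$ satisfies $\|c_S\|\le2f_S(0)^{1/z}$.

We use the following standard consequence of type 2 [21, Chapter 9]. If $\xi_u$ are independent centered vectors in $\ell_q$, where $2\le q<\infty$, and if $1<r<\infty$, then
$$\mathbb E\Big\|\sum_u\xi_u\Big\|_q^r\le C_{q,r}\,\mathbb E\Big(\sum_u\|\xi_u\|_q^2\Big)^{r/2}.$$
Take $r=z/(z-1)$ if $z>1$, and $r=2$ if $z=1$. Then $\mathbb E\|g(x)\|_{p'}^r\le z^r$, so for $\xi_u=g(S_u)$ the right side is $O(t^{\max\{1,r/2\}})$. Applying the inequality to vectors when $p>1$, and to single coordinates when $p=1$, gives
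$$\big(\mathbb E\|\bar g\|_{p'}^r\big)^{1/r}=O(t^{-1/\zeta})\ \ (p>1),\qquad \max_j\mathbb E|\bar g_j|=O(t^{-1/\zeta})\ \ (p=1). \tag{3}$$
The same bounds hold for $\tilde g=\bar g-g(S_1)/t$, which is independent of $S_1$.

**The case $p>1$.** By (2),
$$1-\mathbb EF(S)\le2\,\mathbb E\big[\|\bar g\|_{p'}f_S(0)^{1/z}\big].$$
If $z>1$, Hölder's inequality and (3) bound this by $O(t^{-1/\zeta})$. If $z=1$, symmetry shows that the expectation equals $\mathbb E\big[\|\bar g\|_{p'}\|S_1\|\big]\le\mathbb E\|\tilde g\|_{p'}+1/t=O(t^{-1/2})$.

**The case $p=1$.** Let $M_j=\frac1t\sum_u|S_{uj}|$. By symmetry and (3),
$$\mathbb E\sum_j|\bar g_j|M_j=\sum_j\mathbb E\big[|\bar g_j||S_{1j}|\big]\le\max_j\mathbb E|\tilde g_j|\cdot\mathbb E\|x\|+\frac zt=O(t^{-1/\zeta}). \tag{4}$$
If $z=1$, then $c_S$ is a coordinatewise median. Hence $|c_{S,j}|\le2M_j$, and (2) and (4) finish the proof.

If $z>1$, let $H=\epsilon^{-z}$, and obtain $c'$ by clipping each $c_{S,j}$ to $[-HM_j,HM_j]$. Clipping does not increase the distance to any value inside this interval. Therefore $\|S_u-c'\|\le\|S_u-c_S\|+\Delta_u$, where
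$$\Delta_u=\sum_j|c_{S,j}|\,\mathbf 1\big[|S_{uj}|>HM_j\big].$$
Each $\Delta_u$ is at most $\|c_S\|$. For each $j$, at most $t/H$ of the indicators are non-zero, so the average of the $\Delta_u$ is at most $\|c_S\|/H$. It follows that $(\frac1t\sum_u\Delta_u^z)^{1/z}\le\epsilon\|c_S\|$, and hence $f_S(c')\le F(S)+O(\epsilon)f_S(0)$. Applying (2) to $c'$ and using (4) gives
$$1-\mathbb EF(S)=O(\epsilon+Ht^{-1/\zeta})=O(\epsilon).\qquad\square$$

When $z\ne p$, the function $F$ is not a sum over features. We reduce it to functions that are. Writing $S^j$ for the $j$-th column of $S$, define the seminorm
$$G_\lambda(S)=\min_{c\in\mathbb R^d}\Big(\sum_u\lambda_u\|S_u-c\|^p\Big)^{1/p}=\Big(\sum_{j=1}^dN_\lambda(S^j)^p\Big)^{1/p}.$$

**Lemma 4.** *Let $t\ge2/\epsilon$ and $L=\lceil t^2/\epsilon\rceil$. There is a set $\Lambda\subset[0,1]^t$ of size at most $(L+1)^t$, depending only on $p,z,t,\epsilon$, such that every tuple $S$ satisfies*
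$$F(S)\le\operatorname{ext}_{\lambda\in\Lambda}G_\lambda(S)^z\le(1+O(\epsilon))F(S).$$

*Proof.* Put $\alpha=z/p$, $\mu(D)=(\frac1t\sum_uD_u^\alpha)^{1/\alpha}$ and $D(c)=(\|S_u-c\|^p)_{u\in[t]}$. Then
$$F(S)^{1/\alpha}=\min_c\mu(D(c)),\qquad G_\lambda(S)^p=\min_c\langle\lambda,D(c)\rangle.$$
For $\alpha=1$, the uniform weights suffice. In the other cases we use the grid $\{0,1/L,\dots,1\}^t$.

**The case $\alpha>1$.** By norm duality, there is a compact convex set $\mathcal K\subset[0,1]^t$ such that $\mu(D)=\max_{\lambda\in\mathcal K}\langle\lambda,D\rangle$ for all $D\ge0$. We may restrict $c$ to the bounding box of $S$, and $\langle\lambda,D(c)\rangle$ is convex in $c$. The minimax theorem therefore gives $F(S)^{1/\alpha}=\max_{\lambda\in\mathcal K}G_\lambda(S)^p$.

Obtain $\Lambda$ by rounding every vector of $\mathcal K$ up to the grid. This does not decrease $G_\lambda$, and it increases $\langle\lambda,D\rangle$ by at most $\sum_uD_u/L\le\epsilon\mu(D)$.

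**The case $\alpha<1$.** Here $\alpha>1/2$. Let $\Lambda$ consist of the grid vectors that satisfy $\langle\lambda,D\rangle\ge\mu(D)$ for all $D\ge0$. It contains the all-ones vector. The lower bound is immediate, and so is the case $F(S)=0$.

Otherwise, let $D=D(c_S)$ and scale so that $\mu(D)=1$. Put $D'=D+\epsilon^2\mathbf 1$, so that $\mu(D')\le(1+\epsilon^{2\alpha})^{1/\alpha}\le(1+\epsilon)^2$. The gradient $\lambda=\nabla\mu(D')$ has entries
$$\lambda_u=\frac1t\Big(\frac{\mu(D')}{D'_u}\Big)^{1-\alpha}\le\frac2{t\epsilon}\le1.$$
Since $\mu$ is concave and homogeneous, $\langle\lambda,\cdot\rangle\ge\mu$ on the non-negative orthant, and $\langle\lambda,D\rangle\le\langle\lambda,D'\rangle=\mu(D')$. Rounding $\lambda$ up to the grid thus gives a vector of $\Lambda$. The rounding adds at most $\sum_uD_u/L\le t^{1/\alpha}/L\le\epsilon$ to $\langle\lambda,D\rangle$. $\square$

Next, we analyze a single table $R=Q\Phi$, with hash map $h$ and exponential variables $E_j$. We drop the index $l$.

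**Lemma 5.** *Let $B\ge3$ and $\nu=\ln(tB)/B$.*

*(i) If $G_\lambda(S)=1$ and $y\ge3/4$, then $\big|\Pr[Y(\lambda,S)\le y]-\exp(-y^{-p})\big|=O(\nu^{1/p}+B\nu^2)$.*

*(ii) For every row vector $r\in\mathbb R^d$ and every $y>0$, $\Pr\big[\|rR\|_\infty>y\|r\|\big]\le\frac2{2-p}\,y^{-p}$.*

*Proof.* We use repeatedly that $b/E_j$ has distribution function $e^{-b/x}$, and hence density at most $b/x^2$.

To prove (i), subtract from each column of $S$ its optimal weighted center, and call the resulting columns $v_j$. This changes each column of $SR$ by a multiple of $\mathbf 1$, so $Y$ is unchanged. Write $|v|_\lambda=(\sum_u\lambda_u|v_u|^p)^{1/p}$, which is at least $N_\lambda(v)$. The numbers $\pi_j=|v_j|_\lambda^p=N_\lambda(v_j)^p$ sum to 1. The scaled columns have sizes $V_j=(\pi_j/E_j)^{1/p}$, and
$$\Pr\big[\max_jV_j\le y\big]=\exp(-y^{-p}). \tag{5}$$
Call feature $j$ *large* if $V_j>1/6$, which has probability at most $36\pi_j$, and *small* otherwise. The noise in bucket $b$ is
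$$Z_b=\Big|\sum_{j\text{ small},\ h(j)=b}Q_{jj}v_j\Big|_\lambda .$$

**Bounding the noise.** Fix a row $u$. Let $\xi_j=\lambda_u|v_{ju}|^p/E_j$ and $\rho_u=\sum_j\lambda_u|v_{ju}|^p$, and put $\theta=\rho_u/B$. A small feature has $\xi_j\le1$. By Jensen's inequality over the signs, row $u$ contributes to $\mathbb EZ_b^p$ at most
$$\mathbb E\Big(\sum_{h(j)=b,\ \xi_j\le1}\xi_j^{2/p}\Big)^{p/2}\le\Big(\theta\int_0^\theta x^{2/p-2}dx\Big)^{p/2}+\theta\int_\theta^1\frac{dx}x=O(\theta)+\theta\ln\frac1\theta .$$
Here we split the sum at $\xi_j=\theta$. We used Jensen's inequality for the lower part, and subadditivity of $x^{p/2}$ for the split and for the upper part. The first integral converges because $p<2$.

Since $\sum_u\rho_u=1$, we have $\sum_u\rho_u\ln(1/\rho_u)\le\ln t$. Therefore
$$\mathbb EZ_b^p=O(\nu). \tag{6}$$
The same proof gives (6) when any one feature is omitted from the sum.

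**Comparing with the largest feature.** The Hoffmann-Jørgensen inequality [21, Proposition 6.7] states that a sum $\Sigma$ of independent symmetric vectors, each of norm at most $x$, satisfies $\Pr[|\Sigma|>3x]\le4\Pr[|\Sigma|>x]^2$. With $x=1/6$ and (6), it gives $\Pr[Z_b>1/2]=O(\nu^2)$. Two large features share a bucket with probability $O(1/B)=O(B\nu^2)$. So, except with probability $O(B\nu^2)$, every bucket has noise at most $1/2$ and contains at most one large feature.

In that event, a bucket without a large feature has $N_\lambda$-value at most $1/2<y$. A bucket with a large feature $j$ has value within $Z^{(j)}$ of $V_j$, where $Z^{(j)}$ is $Z_{h(j)}$ with feature $j$ omitted. Thus the events $Y\le y$ and $\max_jV_j\le y$ can differ only if some large $j$ has $|V_j-y|\le Z^{(j)}$.

The variable $Z^{(j)}$ is independent of $V_j$, and $V_j$ has density $O(\pi_j)$ on $(1/6,\infty)$. The probability that such a $j$ exists is therefore $O(\sum_j\pi_j\mathbb EZ^{(j)})=O(\nu^{1/p})$. Together with (5), this proves (i).

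To prove (ii), let $\|r\|=1$. Some $|r_jQ_{jj}|$ exceeds $y$ with probability at most $y^{-p}$. If we delete all such terms, the hashed vector has expected squared Euclidean norm at most $\int_0^{y^p}x^{2/p-2}dx=\frac p{2-p}y^{2-p}$. Markov's inequality completes the proof. $\square$

With many tables, accuracy at one tuple extends to all nearby tuples.

**Lemma 6.** *Let $t\ge1$ and $\epsilon'=\epsilon/20$. Suppose that $\epsilon's/t\ge2z$ and $B\ge c_1\epsilon^{-p}\ln^2(t/\epsilon)$ for a large enough constant $c_1$. There are a number $K_0=O(t/\epsilon)$, random variables $\chi(r)\ge0$ for $r\in\mathbb R^d$, and events "$(\lambda,T)$ is good" such that:*

*(i) Each fixed pair $(\lambda,T)$ is good with probability at least $1-2\exp(-18\epsilon'^2s)$.*

*(ii) $\chi(0)=0$ and $\mathbb E\chi(r)\le2^{1-\epsilon's/t}K_0^z\|r\|^z$.*

*(iii) If $(\lambda,T)$ is good, then every tuple $S$ satisfies*
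$$|\hat G_\lambda(S)-G_\lambda(S)|\le\epsilon G_\lambda(S)+\sum_u\Big(K_0\|S_u-T_u\|+\chi(S_u-T_u)^{1/z}\Big).$$

*Proof.* Call $(\lambda,T)$ good if both of the following hold:

- at least $(1/e+\epsilon')s$ tables have $Y_l(\lambda,T)\le(1+\epsilon)G_\lambda(T)$;
- fewer than $(1/e-\epsilon')s$ tables have $Y_l(\lambda,T)<(1-\epsilon)G_\lambda(T)$.

If $G_\lambda(T)=0$, all $Y_l(\lambda,T)$ vanish and the pair is good. Otherwise, our choice of $B$ makes the error in Lemma 5(i) at most $\epsilon'$. The function $\exp(-y^{-p})$ has value $1/e$ and derivative $p/e>1/4$ at $y=1$. So one table satisfies the first inequality with probability at least $1/e+4\epsilon'$, and the second with probability at most $1/e-4\epsilon'$. Hoeffding's inequality gives (i).

Let $J=\lfloor\epsilon's/t\rfloor+1$, and let $\rho(r)$ be the $J$-th largest of the numbers $\|rR_l\|_\infty$. Put $y_0=4et/((2-p)\epsilon')$. For $y\ge y_0$, Lemma 5(ii) gives
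$$\Pr\big[\rho(r)>y\|r\|\big]\le\binom sJ\Big(\frac2{(2-p)y}\Big)^J\le2^{-J}(y_0/y)^J.$$
Define $\chi(r)=\rho(r)^z\,\mathbf 1[\rho(r)>y_0\|r\|]$ and $K_0=y_0+2$. Integrating the tail and using $J\ge2z$ gives (ii).

For (iii), put $\Delta=\sum_u\rho(S_u-T_u)$. All but at most $t(J-1)\le\epsilon's$ tables satisfy $\|(S_u-T_u)R_l\|_\infty\le\rho(S_u-T_u)$ for every $u$. Since $Y_l(\lambda,\cdot)$ is a seminorm and $\lambda_u\le1$, these tables have
$$|Y_l(\lambda,S)-Y_l(\lambda,T)|\le Y_l(\lambda,S-T)\le\Delta.$$
Hence at least $s/e$ of the values $Y_l(\lambda,S)$ are at most $(1+\epsilon)G_\lambda(T)+\Delta$, and fewer than $s/e$ are below $(1-\epsilon)G_\lambda(T)-\Delta$. That is,
$$|\hat G_\lambda(S)-G_\lambda(T)|\le\epsilon G_\lambda(T)+\Delta.$$
It remains to use $|G_\lambda(S)-G_\lambda(T)|\le\sum_u\|S_u-T_u\|$ and $\rho(r)\le y_0\|r\|+\chi(r)^{1/z}$. $\square$

We can now verify the conditions of Lemma 2.

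*Proof of Theorem 1.* Take $t=\lceil\epsilon^{-\kappa}\rceil$, take $B$ as in Lemma 6, and take $s=\lceil c_2t\epsilon^{-2}\ln\frac k{\epsilon\delta}\rceil$. Let $A$ represent the centers of an optimal solution, and let $a(i)$ be the center that serves $x_i$. Put
$$w_i=\|x_i-a(i)\|^z,\qquad \chi_i=\chi(x_i-a(i)),$$
so that $W=\mathrm{OPT}$. Call $T$ bad if $(\lambda,T)$ fails to be good for some $\lambda\in\Lambda$. By Lemma 6, conditions (i) and (ii) of Lemma 2 hold with
$$\beta=2(L+1)^t\exp(-18\epsilon'^2s),\qquad\beta'=2^{1-\epsilon's/t}K_0^z.$$

Let $T$ be a rounding of $S$ that is not bad. Lemmas 4 and 6(iii) give
$$|\hat F(S)^{1/z}-F(S)^{1/z}|\le O(\epsilon)F(S)^{1/z}+\Delta,\qquad\Delta=\sum_{u:\,T_u\in A}\big(K_0w_{S_u}^{1/z}+\chi_{S_u}^{1/z}\big).$$
We raise this to the power $z$, treating separately the cases $\Delta\le\epsilon F(S)^{1/z}$ and $\Delta>\epsilon F(S)^{1/z}$. For a constant $c_3$ and some $K=\epsilon^{-O(1)}$, we obtain
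$$|\hat F(S)-F(S)|\le c_3\epsilon F(S)+O(\epsilon^{1-z})\Delta^z\le c_3\epsilon F(S)+K\sum_{u:\,T_u\in A}(w_{S_u}+\chi_{S_u}).$$
So condition (iii) holds for $\mathrm{err}(S)=|\hat F(S)-F(S)|-c_3\epsilon F(S)$.

The numbers $t,L,K_0,K$ are all $\epsilon^{-O(1)}$. For large enough $c_2$, the failure probability in Lemma 2 is therefore at most $\delta$. Outside the failure event, every $k$-partition satisfies
$$\Big|\widehat{\mathrm{cost}}(\mathcal P)-\sum_{C\in\mathcal P}|C|\,\mathbb E_{S\in C^t}F(S)\Big|\le c_3\epsilon\sum_{C\in\mathcal P}|C|\,\mathbb E_{S\in C^t}F(S)+3\epsilon\,\mathrm{OPT}.$$
Lemma 3 and $\mathrm{OPT}\le\mathrm{cost}(\mathcal P)$ now give $\widehat{\mathrm{cost}}(\mathcal P)=(1\pm O(\epsilon))\,\mathrm{cost}(\mathcal P)$. Each row of each $R_l$ has one non-zero, which gives the running time. $\square$

## 4 Conclusion

Logarithmic dimension for clustering does not require Euclidean geometry. For fixed $1\le p<2$, $z\ge1$ and small $\epsilon$, $\Theta(\log k)$ oblivious linear measurements per point are necessary and sufficient to recover the costs of all $k$-partitions. For $k$-medians, this is exponentially fewer than any embedding that keeps the same objective. The saving comes from reading sparse hash tables by an order statistic. The same idea gives $k$-means a sketch of dimension $O(k/\epsilon^2)$ in $O(nnz(X))$ time.

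Two questions remain open. For $k$-medians, the exponent of $1/\epsilon$ lies between 2 and 5. Also, evaluating the decoder of Algorithm 1 exactly takes time $n^{\mathrm{poly}(1/\epsilon)}$, so practical use would need a faster way to optimize over the sketch.

# Supplementary Material

## A Proof of Theorem 2

We apply a standard Gaussian testing argument for norm estimation (see [22]) to $k$ vectors at once. Take the $k+1$ points $x_0=0$ and $x_i=\sigma_ig_i$ for $i\in[k]$. Here the $g_i$ are standard Gaussian vectors, the $\sigma_i$ are uniform in $\{1,1+8\epsilon\}$, and all are independent. The partition that merges only $x_0$ and $x_i$ costs $2^{1-z}\|x_i\|^z$. A successful sketch therefore determines every $\|x_i\|$ within $1\pm\epsilon$.

For large $d$, the law of large numbers puts all the $\|g_i\|$ within $1\pm\epsilon$ of one known value, with probability at least $5/6$. Since $(1+\epsilon)^2/(1-\epsilon)^2<1+8\epsilon$, the decoder recovers all the $\sigma_i$ with probability at least $1/2$.

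Condition on $R$. The two possible laws of $x_iR$ have Kullback–Leibler divergence at most
$$\tilde d\Big(\ln\sigma+\frac{\sigma^{-2}-1}2\Big)\le\tilde d\ln^2\sigma\le64\epsilon^2\tilde d,\qquad\sigma=1+8\epsilon.$$
By the Bretagnolle–Huber inequality [23, Lemma 2.6], any test between two equally likely laws with divergence $D$ errs with probability at least $e^{-D}/4$. The pairs $(\sigma_i,x_iR)$ are independent, so the best probability of guessing all the $\sigma_i$ is the product of the best individual probabilities. Hence
$$\tfrac12\le\big(1-\tfrac14e^{-64\epsilon^2\tilde d}\big)^k.$$
This gives $ke^{-64\epsilon^2\tilde d}\le4\ln2<3$. $\square$

## B Proof of Theorem 3

We generate a list of partitions that contains a near-optimal one, and select from it with Theorem 1. It suffices to obtain error $O(\epsilon)$ and failure probability $O(\delta)$. Let $t$ be the least odd integer with $t\ge\epsilon^{-2}+2$, and let $c(S)$ be the coordinatewise median of a $t$-tuple $S$.

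**Sample medians.** We first recall why sample medians are good centers (compare [11, 19]). Fix a cluster $C$, a coordinate and a threshold. Let $q\le1/2$ be the fraction of $C$ on the minority side of the threshold. A center is separated by this threshold from a fraction $q$ of $C$ if it lies on the majority side, and from a fraction $1-q$ otherwise.

For uniform $S\in C^t$, the Chernoff bound shows that $c(S)$ lies on the minority side with probability at most $(4q(1-q))^{t/2}$. The expected excess is thus at most
$$(1-2q)\big(4q(1-q)\big)^{t/2}\le4q(1-2q)e^{-(t-2)(1-2q)^2/2}\le4\epsilon q.$$
Integrating over thresholds and summing over coordinates gives $\mathbb E\sum_{i\in C}\|x_i-c(S)\|\le(1+4\epsilon)\mathrm{cost}(C)$. Also $|C|\,\mathbb EF(S)\le\mathrm{cost}(C)$. So, before drawing the sketch, we can fix a tuple $S^{(b)}$ in each optimal cluster $C_b$ such that
$$\sum_b\sum_{i\in C_b}\Big(\|x_i-c(S^{(b)})\|+5\epsilon F(S^{(b)})\Big)\le(1+9\epsilon)\mathrm{OPT}. \tag{7}$$

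**Distances to sample medians.** For tuples of length $t+1$, let $\lambda=(1,\dots,1)$ and $\lambda'=(1,\dots,1,0)$. Since $t$ is odd, $c(S)$ remains a median after any point $x$ is added to $S$. Therefore
$$G_{\lambda'}(S,x)=tF(S),\qquad G_\lambda(S,x)=tF(S)+\|x-c(S)\|.$$

Append a second batch of tables to the sketch of Theorem 1. Choose it as in Lemma 6, with tuple length $t+1$, accuracy $\epsilon_1=\epsilon/t$, and $\Theta(t\epsilon_1^{-2}\log\frac k{\epsilon\delta})$ tables. From this batch, define the score
$$D(x,S)=\frac{\hat G_\lambda(S,x)}{1-\epsilon_1}-\frac{\hat G_{\lambda'}(S,x)}{1+\epsilon_1}.$$
If both estimates satisfy $|\hat G-G|\le\epsilon_1G+\Delta$, then
$$\|x-c(S)\|-3\Delta\le D(x,S)\le(1+3\epsilon_1)\|x-c(S)\|+5\epsilon F(S)+3\Delta. \tag{8}$$

Define $A$, $w_i$ and $\chi_i$ as in the proof of Theorem 1, now for the second batch. We can make the failure probability in Lemma 6(i) and the coefficient in Lemma 6(ii) at most $\beta=(\epsilon\delta/k)^{c_4}$, for any desired constant $c_4$. Except with probability $2k^2\beta$, all tuples $(S^{(b)},a)$ with $a\in A$ are good for both weight vectors. Assume this.

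Put $\Delta_i=0$ if all tuples $(S^{(b)},x_i)$ are good for both weight vectors, and $\Delta_i=K_0w_i+\chi_i$ otherwise. By Lemma 6(iii), inequality (8) holds for $x_i$ and every $S^{(b)}$ with $\Delta=\Delta_i$. Moreover, $\mathbb E\Delta_i\le(2kK_0+1)\beta w_i$. For large enough $c_4$, Markov's inequality gives $\sum_i\Delta_i\le\epsilon\,\mathrm{OPT}$ with probability at least $1-\delta$.

**The algorithm.** Enumerate all $n^{kt}$ choices of $k$ tuples of data points. For each choice, assign every point to the tuple with the least score. By (7) and (8), the choice $(S^{(b)})_b$ gives a partition of cost $(1+O(\epsilon))\mathrm{OPT}$. Return the candidate with the least $\widehat{\mathrm{cost}}$, which is near-optimal by Theorem 1 and Lemma 1. Each candidate is built and evaluated in time $n^{O(1/\epsilon^2)}\tilde d$. $\square$

## C Proof of Theorem 4

All norms in this section are Euclidean. We prove error $28\epsilon$ for $B\ge36k/(\epsilon^2\delta)$, and the theorem follows by rescaling $\epsilon$. Following [3], write $x_i=a(i)+r_i$, where $a(i)$ is the optimal center that serves $x_i$. Put $W=\sum_i\|r_i\|^2=\mathrm{OPT}$ and $u_{ij}=a(i)-a(j)$. Define
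$$q_l(u,v)=\langle uR_l,vR_l\rangle-\langle u,v\rangle.$$
Expanding over the signs gives the standard bound
$$\mathbb E\,q_l(u,v)^2=\frac1B\sum_{j<j'}(u_jv_{j'}+u_{j'}v_j)^2\le\frac2B\|u\|^2\|v\|^2.$$

**The centers.** Let $u$ be a difference of two centers. By Chebyshev's inequality, one table has $|q_l(u,u)|>\epsilon\|u\|^2$ with probability at most $2/(\epsilon^2B)$. At least two tables do so with probability at most $12/(\epsilon^2B)^2$. Hence, except with probability $6k^2/(\epsilon^2B)^2\le\delta/2$, every center difference is accurate in at least two tables.

**The residuals.** Let $M_{il}=\max_j|q_l(u_{ij},r_i)|/\|u_{ij}\|$, which is a maximum over at most $k$ distinct vectors. Here and below, $0/0=0$. Put
$$V_l=\sum_iM_{il}^2+\sum_i\frac{q_l(r_i,r_i)^2}{\|r_i\|^2}+\frac kW\sum_{i,j}q_l(r_i,r_j)^2.$$
Then $\mathbb EV_l\le6kW/B$. Except with probability $18k/(\epsilon^2B)\le\delta/2$, all three $V_l$ are at most $\epsilon^2W$.

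**Combining the bounds.** The median of three numbers lies between any two of them. We choose two tables that are accurate on $u_{ij}$ and expand $x_i-x_j=u_{ij}+r_i-r_j$. The median estimate of $\|x_i-x_j\|^2$ then has error at most
$$\epsilon\|u_{ij}\|^2+\sum_{l=1}^3\Big(2\|u_{ij}\|(M_{il}+M_{jl})+|q_l(r_i,r_i)|+|q_l(r_j,r_j)|+2|q_l(r_i,r_j)|\Big).$$

Fix any $k$-partition $\mathcal P$. Its cost is $\sum_C\frac1{2|C|}\sum_{i,j\in C}\|x_i-x_j\|^2$, so we sum the errors with these weights. By the triangle inequality,
$$U:=\sum_C\frac1{2|C|}\sum_{i,j\in C}\|u_{ij}\|^2\le\Big(\sqrt{\mathrm{cost}(\mathcal P)}+\sqrt W\Big)^2\le4\,\mathrm{cost}(\mathcal P).$$
For each table, the Cauchy–Schwarz inequality bounds the remaining terms:

- The terms containing $M$ contribute at most $4\sqrt{UV_l/2}\le6\epsilon\,\mathrm{cost}(\mathcal P)$.
- The diagonal terms contribute $\sum_i|q_l(r_i,r_i)|\le\sqrt{WV_l}\le\epsilon W$.
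- The last terms contribute at most $\sum_C\big(\sum_{i,j\in C}q_l(r_i,r_j)^2\big)^{1/2}\le\big(k\sum_{i,j}q_l(r_i,r_j)^2\big)^{1/2}\le\epsilon W$.

The total error is at most $(4+3\cdot8)\,\epsilon\,\mathrm{cost}(\mathcal P)=28\epsilon\,\mathrm{cost}(\mathcal P)$. $\square$
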